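\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{A Direct Proof of a Corrected Fuzzy $H_\infty$ Filter Design Criterion for Nonlinear Systems with Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the membership-function-dependent $H_\infty$ filter design criterion of Ma et al. for Takagi--Sugeno systems whose delay is bounded and has derivative at most $\rho$. The printed criterion needs three corrections, all consistent with its original derivation: a factor $1-\rho$, a lower membership bound in place of an upper one, and sign conditions on the unknown matrices. The corrected criterion is proved, with no further restriction, by evaluating its matrix inequality at one vector. The Cauchy--Schwarz inequality replaces the second-order integral inequality, and no free weighting matrix, Schur complement or change of filter coordinates is used. The same vector shows that the criterion is equivalent to a smaller one of Jensen type. Explicit examples show that none of the corrections can be omitted.
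\end{abstract}

\section{Introduction}
An $H_\infty$ filter estimates a signal with a guaranteed bound on the ratio of error energy to noise energy. For Takagi--Sugeno (T-S) models with time-varying delay, such filters can be computed from linear matrix inequalities (LMIs) \cite{Lin,ZXT}. The main result of Ma, Li, Shen, Guan, Ma and Xia \cite[Theorem 2]{Ma} is a criterion of this kind that uses bounds on the membership functions.

The proof in \cite{Ma} passes through an analysis lemma and a first design theorem. It estimates the derivative of a Lyapunov--Krasovskii functional by the second-order integral inequality of Zeng, He, Wu and She \cite{Zeng}, and then chooses three free matrices. It continues with a Schur complement, a linear bound on $-PZ^{-1}P$, a perturbation that makes a block of $P$ invertible, a congruence, and a change of filter realization. Slack matrices for the membership bounds, of the type studied by Sala and Ari\~no \cite{Sala}, are added last.

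Earlier work suggests that part of this is avoidable. Gyurkovics and Tak\'acs \cite{GT} proved that free-matrix inequalities, including that of \cite{Zeng}, are equivalent to Bessel-type inequalities. Closest to the present paper, Zhang, He, Jiang and Wu \cite{ZHJW} proved that the Wirtinger-based and Jensen inequalities give equivalent stability criteria when a simple, non-augmented functional is used. The idea that a tighter inequality may contribute nothing is taken from their work. By itself, however, it leaves the passage from analysis to filter design unchanged.

Here a single substitution replaces both the second-order inequality and that passage. A negative definite quadratic form may be evaluated at any vector, so the two positions that \cite{Ma} fills with integrals of the state need not contain those integrals. We fill them with fixed combinations of the current and delayed states, and we fill the last two positions with a multiple of the velocity and with the estimation error. The value of the form is then exactly the elementary bound needed for the dissipation inequality. The functional and the slack matrices are those of \cite{Ma}, and the use of Jensen's inequality is classical \cite{Gu}. The contribution is the shorter argument.

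As printed, the theorem of \cite{Ma} is false, because two expressions are miscopied from its derivation and the sign conditions used there are left unstated. Section III proves the corrected statement and lists the changes. Section IV gives a counterexample for each omission.

\section{Preliminaries}
For a symmetric matrix $M$, write $|a|_M^2=a^TMa$. Matrix inequalities are meant in the sense of quadratic forms, $\col$ stacks vectors, and $*$ denotes a block determined by symmetry.

Consider the blended $p$-rule T-S model
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=\textstyle\sum_i\upsilon_i\,[A_ix+A_{\tau i}x(t-\tau(t))+B_iw],\\
y&=\textstyle\sum_i\upsilon_i\,[C_ix+C_{\tau i}x(t-\tau(t))+D_iw],\\
z&=\textstyle\sum_i\upsilon_i\,[E_ix+E_{\tau i}x(t-\tau(t))],
\end{aligned}
\end{equation}
with state $x\in\mathbb R^n$, measurement $y$, signal $z\in\mathbb R^q$ and noise $w\in L_2([0,\infty),\mathbb R^r)$. The membership functions $\upsilon_i=\upsilon_i(\psi(t))$ of the premise variable $\psi$ are nonnegative and sum to one. The delay is continuously differentiable, with
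\begin{equation}\label{delay}
0\le\tau(t)<h,\qquad \dot\tau(t)\le\rho .
\end{equation}
Put $m_{ij}=\upsilon_i\upsilon_j$, and fix constants with $\underline m_{ij}\le m_{ij}\le\overline m_{ij}$. For any family of matrices $X_{ij}$, write $X(t)=\sum_{i,j}m_{ij}X_{ij}$.

The filter is
\begin{equation}\label{filter}
\dot{\hat x}=\textstyle\sum_j\upsilon_j(\hat A_j\hat x+\hat B_jy),\qquad
\hat z=\sum_j\upsilon_j\hat C_j\hat x .
\end{equation}
With $\zeta=\col(x,\hat x)$ and $e=z-\hat z$, the filtering system is
\begin{equation}\label{system}
\begin{aligned}
\dot\zeta&=\bar A(t)\zeta+\bar A_\tau(t)\zeta(t-\tau(t))+\bar B(t)w,\\
e&=\bar E(t)\zeta+\bar E_\tau(t)\zeta(t-\tau(t)),
\end{aligned}
\end{equation}
where
\begin{gather*}
\bar A_{ij}=\begin{bmatrix}A_i&0\\ \hat B_jC_i&\hat A_j\end{bmatrix},\quad
\bar A_{\tau ij}=\begin{bmatrix}A_{\tau i}&0\\ \hat B_jC_{\tau i}&0\end{bmatrix},\\
\bar B_{ij}=\begin{bmatrix}B_i\\ \hat B_jD_i\end{bmatrix},\quad
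\bar E_{ij}=[E_i\ \ {-\hat C_j}],\quad
\bar E_{\tau ij}=[E_{\tau i}\ \ 0].
\end{gather*}
A solution has a continuous history $\phi$ on $[-h,0]$, is locally absolutely continuous for $t\ge0$, and satisfies \eqref{system} almost everywhere. The coefficients are bounded, so solutions cannot escape in finite time and $\dot\zeta$ is locally square integrable on $[0,\infty)$.

\subsubsection*{Fuzzy $H_\infty$ filter problem}
Given $\gamma>0$, find a filter \eqref{filter} with the following two properties.

(i) For $w=0$, system \eqref{system} is asymptotically stable.

(ii) For $\phi=0$, every $w\in L_2$ and every $T>0$,
\begin{equation}\label{gain}
\int_0^T|e|^2\,dt\le\gamma^2\int_0^T|w|^2\,dt .
\end{equation}

\section{Main Results}
The unknowns are symmetric $2n\times2n$ matrices
\[
P=\begin{bmatrix}P_{11}&P_{22}\\P_{22}&P_{22}\end{bmatrix},\qquad Y,\qquad Z,
\]
and matrices $\mathscr A_j,\mathscr B_j,\mathscr C_j$ of the same sizes as $\hat A_j,\hat B_j,\hat C_j$. Define the matrices of order $10n+r+q$
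\begin{equation}\label{ups}
\Upsilon_{ij}=\begin{bmatrix}
\Lambda+\Xi_{ij}&\sqrt h\,\Gamma_{1ij}^T&\Gamma_{2ij}^T\\
{*}&\omega^2Z-2\omega P&0\\
{*}&*&-I\end{bmatrix},
\end{equation}
where
\begin{align*}
\Lambda&=\frac3h\begin{bmatrix}
-3Z&Z&12Z&-10Z&0\\
Z&-3Z&-8Z&10Z&0\\
12Z&-8Z&-64Z&60Z&0\\
-10Z&10Z&60Z&-60Z&0\\
0&0&0&0&0\end{bmatrix},\\
\Xi_{ij}&={\setlength{\arraycolsep}{2.5pt}\begin{bmatrix}
\lambda_{1ij}+\lambda_{1ij}^T+Y&\lambda_{2ij}&0&0&\lambda_{3ij}\\
{*}&-(1-\rho)Y&0&0&0\\
{*}&*&0&0&0\\
{*}&*&*&0&0\\
{*}&*&*&*&-\gamma^2I\end{bmatrix}},\\
\Gamma_{1ij}&=\begin{bmatrix}\lambda_{1ij}&\lambda_{2ij}&0&0&\lambda_{3ij}\end{bmatrix},\\
\Gamma_{2ij}&=\begin{bmatrix}{[E_i\ \ {-\mathscr C_j}]}&[E_{\tau i}\ \ 0]&0&0&0\end{bmatrix},\\
\lambda_{1ij}&=\begin{bmatrix}P_{11}A_i+\mathscr B_jC_i&\mathscr A_j\\P_{22}A_i+\mathscr B_jC_i&\mathscr A_j\end{bmatrix},\\
\lambda_{2ij}&=\begin{bmatrix}P_{11}A_{\tau i}+\mathscr B_jC_{\tau i}&0\\P_{22}A_{\tau i}+\mathscr B_jC_{\tau i}&0\end{bmatrix},\\
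\lambda_{3ij}&=\begin{bmatrix}P_{11}B_i+\mathscr B_jD_i\\P_{22}B_i+\mathscr B_jD_i\end{bmatrix}.
\end{align*}

\subsubsection*{Theorem 1 (Theorem 2 of \cite{Ma}, corrected)}
Let $h,\gamma>0$ and $\rho,\omega\in\mathbb R$, and let the delay satisfy \eqref{delay}. Suppose that there are unknowns as above with $P>0$ and $Y\ge0$, and symmetric matrices $J_{ij},K_{ij}\ge0$, such that
\begin{equation}\label{lmi}
\Omega_{ij}+\Omega_{ji}<0,\qquad 1\le i\le j\le p,
\end{equation}
where
\[
\Omega_{ij}=\Upsilon_{ij}-J_{ij}+K_{ij}
+\sum_{k,l}\bigl(\overline m_{kl}J_{kl}-\underline m_{kl}K_{kl}\bigr).
\]
Then (i) and (ii) hold for the filter
\begin{equation}\label{par}
\hat A_j=P_{22}^{-1}\mathscr A_j,\quad
\hat B_j=P_{22}^{-1}\mathscr B_j,\quad
\hat C_j=\mathscr C_j .
\end{equation}

\subsubsection*{Proof}
Choose $\varepsilon>0$ with $\Omega_{ij}+\Omega_{ji}\le-2\varepsilon I$ for all $i,j$. The weights $m_{ij}=m_{ji}\ge0$ sum to one, so
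\begin{equation}\label{neg}
\begin{aligned}
\Upsilon(t)&=\Omega(t)-\textstyle\sum_{i,j}(\overline m_{ij}-m_{ij})J_{ij}\\
&\quad-\textstyle\sum_{i,j}(m_{ij}-\underline m_{ij})K_{ij}\ \le\ -\varepsilon I .
\end{aligned}
\end{equation}
The diagonal blocks $-192Z/h$ and $\omega^2Z-2\omega P$ show that $Z>0$ and $\omega\ne0$. Also $P_{22}>0$, so \eqref{par} is defined.

Along a solution, put $a=\zeta(t)$, $b=\zeta(t-\tau(t))$, $v=\dot\zeta(t)$ and
\begin{equation}\label{vec}
\mu=\col\bigl(a,b,\tfrac{a+b}2,\tfrac{a+2b}3,w\bigr),\quad
\eta=\col\bigl(\mu,\tfrac{\sqrt h}{\omega}v,e\bigr).
\end{equation}
By \eqref{par}, the matrices $\lambda_{1ij},\lambda_{2ij},\lambda_{3ij}$ equal $P\bar A_{ij}$, $P\bar A_{\tau ij}$, $P\bar B_{ij}$. Multiplying out therefore gives
\begin{gather}
\Gamma_1(t)\mu=Pv,\qquad \Gamma_2(t)\mu=e,\notag\\
\Lambda\mu=h^{-1}\col\bigl(Z(b-a),\,Z(a-b),\,0,\,0,\,0\bigr).\label{kernel}
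\end{gather}
The last two block rows and columns of \eqref{ups} contribute
\[
\tfrac{2h}{\omega}|v|_P^2+\bigl(h|v|_Z^2-\tfrac{2h}{\omega}|v|_P^2\bigr)+2|e|^2-|e|^2
\]
to $\eta^T\Upsilon(t)\eta$. Hence
\begin{equation}\label{identity}
\begin{aligned}
\eta^T\Upsilon(t)\eta={}&2a^TPv+|a|_Y^2-(1-\rho)|b|_Y^2+h|v|_Z^2\\
&-h^{-1}|a-b|_Z^2+|e|^2-\gamma^2|w|^2 .
\end{aligned}
\end{equation}

For $t\ge h$, and for all $t\ge0$ if $\phi=0$, the function
\[
V(t)=|a|_P^2+\int_{t-\tau(t)}^t\!|\zeta|_Y^2\,ds+\int_{t-h}^t\!(s-t+h)|\dot\zeta|_Z^2\,ds
\]
is nonnegative and locally absolutely continuous, with
\[
\dot V=2a^TPv+|a|_Y^2-(1-\dot\tau)|b|_Y^2+h|v|_Z^2-\int_{t-h}^t\!|\dot\zeta|_Z^2\,ds .
\]
Since $a-b=\int_{t-\tau(t)}^t\dot\zeta\,ds$, the Cauchy--Schwarz inequality gives $|a-b|_Z^2\le h\int_{t-h}^t|\dot\zeta|_Z^2\,ds$. Together with $\dot\tau\le\rho$, \eqref{identity} and \eqref{neg}, this yields, almost everywhere,
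\begin{equation}\label{diss}
\dot V+|e|^2-\gamma^2|w|^2\le\eta^T\Upsilon(t)\eta\le-\varepsilon|\eta|^2 .
\end{equation}

If $\phi=0$, then $V(0)=0$, and integrating \eqref{diss} proves (ii).

If $w=0$, Gronwall's inequality bounds $\zeta$ and $\dot\zeta$ on $[0,h]$ by a fixed multiple of $\|\phi\|_\infty$. Integrating \eqref{diss} from $h$ then gives, with $C$ independent of the solution,
\[
|\zeta(t)|_P^2+\varepsilon\int_h^t|\eta|^2ds\le V(h)\le C\|\phi\|_\infty^2,\qquad t\ge h .
\]
This proves stability, and by \eqref{vec} it shows that $\zeta,\dot\zeta\in L_2$. Thus $|\zeta|^2$ and its derivative are integrable, so $\zeta(t)\to0$. This proves (i). \hfill$\blacksquare$

\subsubsection*{Remark 1}
Theorem 1 differs from the printed statement in three ways.

(a) The block $-(1-\rho)Y$ is printed as $-Y$. The factor is present, written $1-d$, in the bound on $\dot V$ in the proof of \cite[Lemma 2]{Ma}, and is lost in the next display. The two versions agree for $\rho=0$, and the printed one fails for every $\rho>0$ (Example 1). No delay satisfies \eqref{delay} on $[0,\infty)$ when $\rho<0$.

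(b) The coefficient $\underline m_{kl}$ of $K_{kl}$ is printed as $\overline m_{kl}$. The computation in \cite{Ma} uses the lower bound until its last line.

(c) The conditions $P>0$ and $Y,J_{ij},K_{ij}\ge0$ are used in \cite{Ma} but not stated.

The remaining differences are notational. Tildes are dropped, as are the subscripts in $\tilde Y_i,\tilde Z_i$, which do not occur in the LMIs of \cite{Ma}. The matrix order $10n+2$ given there is the case $r=q=1$. Taking $J_{ij}=K_{ij}=0$ gives \cite[Theorem 1]{Ma}, corrected in the same way.

\subsubsection*{Remark 2}
The entries $(a+b)/2$ and $(a+2b)/3$ are the values that the two integral averages in \cite{Ma} would take if $\zeta$ were affine on $[t-\tau(t),t]$. Using them removes the inequality of \cite{Zeng}, its free matrices, and all division by $\tau(t)$, which may vanish. The last two entries of $\eta$ do the work of the usual Schur complement and bound on $-PZ^{-1}P$, by exact cancellation. Finally, the identities $\lambda_{1ij}=P\bar A_{ij}$, etc., are the standard linearizing change of variables read backwards. They hold for the filter \eqref{par} itself, so no second realization is needed.

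The next result is not used in the proof above. It shows that restricting the form to the vectors $\mu$ of \eqref{vec} loses nothing, which is the analogue for this criterion of the equivalence in \cite{ZHJW}. Let $\Upsilon^0_{ij}$ be the symmetric matrix of order $6n+r+q$ whose quadratic form at $\col(a,b,w,u,f)$ is
\begin{equation}\label{reduced}
\begin{aligned}
&2(a+\sqrt h\,u)^T(\lambda_{1ij}a+\lambda_{2ij}b+\lambda_{3ij}w)\\
&+|a|_Y^2-(1-\rho)|b|_Y^2-h^{-1}|a-b|_Z^2\\
&-\gamma^2|w|^2+u^T(\omega^2Z-2\omega P)u\\
&+2f^T\bigl([E_i\ \ {-\mathscr C_j}]a+[E_{\tau i}\ \ 0]b\bigr)-|f|^2 .
\end{aligned}
\end{equation}
Here $\Lambda$ has been replaced by the Jensen term $-h^{-1}|a-b|_Z^2$.

\subsubsection*{Theorem 2}
Fix the constants and the unknowns $P,Y,Z,\mathscr A_j,\mathscr B_j,\mathscr C_j$, with $Z>0$. Then \eqref{lmi} holds for some $J_{ij},K_{ij}\ge0$ if and only if the same inequalities, with $\Upsilon^0_{ij}$ in place of $\Upsilon_{ij}$, hold for some $J^0_{ij},K^0_{ij}\ge0$ of order $6n+r+q$.

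\subsubsection*{Proof}
Let $S$ be the invertible matrix that sends $\col(a,b,w,u,f,c,d)$ to
\[
\col\bigl(a,\,b,\,\tfrac{a+b}2+c,\,\tfrac{a+2b}3+c+d,\,w,\,u,\,f\bigr).
\]
The third and fourth entries meet only $\Lambda$, and by \eqref{kernel} there are no cross terms between $(c,d)$ and the other variables. Moreover,
\begin{multline*}
-64|c|_Z^2+120c^TZ(c+d)-60|c+d|_Z^2\\=-4|c|_Z^2-60|d|_Z^2 .
\end{multline*}
Therefore
\[
S^T\Upsilon_{ij}S=\diag\bigl(\Upsilon^0_{ij},\,-12Z/h,\,-180Z/h\bigr).
\]
Given $J_{ij},K_{ij}$, take for $J^0_{ij},K^0_{ij}$ the leading principal blocks of $S^TJ_{ij}S$ and $S^TK_{ij}S$. Conversely, take $J_{ij}=S^{-T}\diag(J^0_{ij},0)S^{-1}$, and likewise $K_{ij}$. \hfill$\blacksquare$

\section{Numerical Examples}
The examples below can be checked by hand. They show that none of the corrections in Remark 1 can be omitted. Examples 1 and 3 have $p=n=q=r=1$ and zero slack matrices, and use
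\[
P_0=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad |\zeta|_{P_0}^2=x^2+(x+\hat x)^2 .
\]
In them, $a,b,u$ are written in the coordinates $(x,x+\hat x)$, so that $|\cdot|_{P_0}$ is the Euclidean norm. By Theorem 2, feasibility follows once \eqref{reduced} is negative definite.

\subsection{Example 1: The factor $1-\rho$}
Let $0<\rho<1$, and choose $\gamma>1$ with $\gamma^2<1/(1-\rho)$. Consider
\[
\dot x=-x+w,\qquad y=w,\qquad z=x(t-\tau(t)).
\]
Take $\mathscr A_1=\mathscr B_1=-1$, $\mathscr C_1=0$, $P=P_0$, $Y=\theta P_0$, $Z=\delta P_0$ and $\omega=1/\delta$, where $1<\theta<2-\gamma^{-2}$ and $\delta>0$. Replace $-(1-\rho)Y$ by the printed block $-Y$. The form \eqref{reduced} is strictly concave in $(u,f)$, and its maximum over these variables is
\begin{multline*}
-(2-\theta)|a|^2+2a_1w-\gamma^2w^2-\theta|b|^2+b_1^2\\
+\delta\bigl(h|\col(w,0)-a|^2-h^{-1}|a-b|^2\bigr).
\end{multline*}
The first line is negative definite, because $\theta>1$ and $(2-\theta)\gamma^2>1$. So for every $h>0$ the printed LMI holds when $\delta$ is small. Its filter has $\hat z=0$.

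Now choose $L>2$ with $(L-2)/(1-\rho)>\gamma^2L$, and put $T=L/(1-\rho)$ and $h=\rho T+1$. Let $\tau(t)=\rho t$ for $t\le T$ and $\tau(t)=\rho(T+1-\exp(T-t))$ afterwards. This delay satisfies \eqref{delay}. Let $\phi=0$, and let $w$ be the indicator function of $[0,L]$. Then
\begin{align*}
\int_0^T|e|^2dt&=\frac1{1-\rho}\int_0^L(1-\exp(-s))^2ds\\
&\ge\frac{L-2}{1-\rho}>\gamma^2\int_0^T|w|^2dt ,
\end{align*}
so \eqref{gain} fails. The same delay is admissible for every larger rate bound, which covers $\rho\ge1$ too.

\subsection{Example 2: The slack matrices}
Take nonconstant membership functions. Then $\overline s=\sum_{k,l}\overline m_{kl}>1$ and $\underline s=\sum_{k,l}\underline m_{kl}<1$. With the printed coefficient $\overline m_{kl}$ of $K_{kl}$, the choice $J_{ij}=0$, $K_{ij}=\kappa I$ gives
\[
\Omega_{ij}=\Upsilon_{ij}-\kappa(\overline s-1)I .
\]
For large $\kappa$ this is negative definite for any given plant, including one whose rules are all $\dot x=x$.

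With the correct coefficient but no sign conditions, $J_{ij}=-\kappa I$, $K_{ij}=0$ gives the same matrices. The choice $J_{ij}=0$, $K_{ij}=-\kappa I$ gives $\Upsilon_{ij}-\kappa(1-\underline s)I$. In both cases the unstable plant again passes the test.

\subsection{Example 3: The signs of $P$ and $Y$}
Consider $\dot x=x$, $y=z=0$. Take $h=\rho=\gamma=1$, $Z=P_0$, $\mathscr A_1=P_{22}$ and $\mathscr B_1=\mathscr C_1=0$. For $(P,Y,\omega)=(-P_0,0,-1)$ and $(P_0,-4P_0,1)$, respectively, the form \eqref{reduced} is
\[
-|a|^2-|a\pm u|^2-|a-b|^2-w^2-f^2 .
\]
It is negative definite although the plant is unstable. The first choice violates only $P>0$, and the second only $Y\ge0$.

\section{Conclusions}
With the three corrections of Remark 1, the fuzzy $H_\infty$ filter criterion of \cite{Ma} follows from the identity \eqref{identity} and the Cauchy--Schwarz inequality, without an intermediate analysis lemma or design theorem. The corrected LMIs of order $10n+r+q$ certify exactly the same filters and attenuation levels as Jensen-type LMIs of order $6n+r+q$ with the same membership bounds.

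\begin{thebibliography}{9}
\bibitem{Lin}
C. Lin, Q.-G. Wang, T. H. Lee and B. Chen, ``$H_\infty$ filter design for nonlinear systems with time-delay through T-S fuzzy model approach,'' \emph{IEEE Transactions on Fuzzy Systems}, vol. 16, no. 3, pp. 739--746, 2008.

\bibitem{ZXT}
J. Zhang, Y. Xia and R. Tao, ``New results on $H_\infty$ filtering for fuzzy time-delay systems,'' \emph{IEEE Transactions on Fuzzy Systems}, vol. 17, no. 1, pp. 128--137, 2009.

\bibitem{Ma}
Q. Ma, L. Li, J. Shen, H. Guan, G. Ma and H. Xia, ``Improved fuzzy $H_\infty$ filter design method for nonlinear systems with time-varing delay,'' \emph{IEEE International Conference on Systems, Man, and Cybernetics}, 2017, doi:10.1109/SMC.2017.8122693. References to its text are to the arXiv version of September 2022.

\bibitem{Zeng}
H.-B. Zeng, Y. He, M. Wu and J. She, ``New results on stability analysis for systems with discrete distributed delay,'' \emph{Automatica}, vol. 60, pp. 189--192, 2015.

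\bibitem{Sala}
A. Sala and C. Ari\~no, ``Relaxed stability and performance LMI conditions for Takagi--Sugeno fuzzy systems with polynomial constraints on membership function shapes,'' \emph{IEEE Transactions on Fuzzy Systems}, 2008, doi:10.1109/TFUZZ.2008.926585.

\bibitem{GT}
\'E. Gyurkovics and T. Tak\'acs, ``A note on relationship between some bounding inequalities in stability analysis of time-delay systems,'' arXiv:1703.05936, 2017.

\bibitem{ZHJW}
C.-K. Zhang, Y. He, L. Jiang and M. Wu, ``Notes on stability of time-delay systems: Bounding inequalities and augmented Lyapunov--Krasovskii functionals,'' \emph{IEEE Transactions on Automatic Control}, vol. 62, no. 10, pp. 5331--5336, 2017.

\bibitem{Gu}
K. Gu, V. L. Kharitonov and J. Chen, \emph{Stability of Time-Delay Systems}. Boston: Birkh\"auser, 2003.
\end{thebibliography}
\end{document}
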